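\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\ALG}{\mathsf{ALG}}

\title{Submodular and Linear Sums over\\ Dynamic Programs of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Feldman's Distorted Continuous Greedy~\cite{F21} maximizes the sum of a monotone submodular function $g$ and a linear function $\ell$ over any solvable polytope, losing a factor of $1-1/e$ on $g$ and nothing on $\ell$. Its output, however, is fractional. We ask what an integral solution can guarantee when the polytope is solved by a sequential dynamic program with $w$ states, that is, when the solutions are the paths of a layered graph of width $w$. We determine the answer for every $w$. Let $\alpha_0=1$ and $\alpha_w=1-e^{-\alpha_{w-1}}$. For constant $w$ and $\eps>0$, a deterministic polynomial time algorithm finds a path of value at least $(\alpha_w-\eps)\cdot g(OPT)+\ell(OPT)$, while the coefficient $\alpha_w+\eps$ requires super-polynomially many value queries. Even for $\ell=0$, the best approximation ratio previously known for constant width was logarithmic.

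\medskip
\noindent\textbf{Keywords:} submodular maximization, distorted greedy, dynamic programming, pathwidth
\end{abstract}

\section{Introduction}

Many objectives are the sum of a monotone submodular reward $g$ and a linear term $\ell$ of arbitrary sign. The first component is hard to approximate beyond $1-1/e$~\cite{NW78}, while the second can often be optimized exactly. Sviridenko et al.~\cite{SVW17} showed that under a matroid constraint one can get the best of both, namely $(1-1/e)\cdot g(OPT)+\ell(OPT)$ up to a small error. Feldman~\cite{F21} obtained this guarantee for every polytope over which linear functions can be optimized, by running continuous greedy~\cite{CCPV11} with a weight on $g$ that increases over time.

Feldman's algorithm outputs a vector, whose value is measured by the multilinear extension of $g$. In a matroid polytope this vector can be rounded at no loss. However, the greedy algorithm for matroids is only one of the standard ways to optimize a linear function. Another is dynamic programming. Consider a program that makes $n$ decisions in sequence and remembers one of $w$ states between decisions. Its solutions are the paths of a layered graph with $w$ vertices per layer, and a linear function on the edges of this graph assigns arbitrary scores to the transitions. This captures, for example, constraints checked by a finite automaton, the log-likelihood of a hidden Markov model, and penalties for selecting non-contiguous parts of a sequence.

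For $w=1$ the solutions are the bases of a partition matroid. Already for $w=2$ the multilinear relaxation says little about them. Take two disjoint paths of $n$ edges between the source and the sink. Let $\ell$ be $0$ on the edges of the first path and $-1/n$ on the edges of the second, and let $g(S)$ indicate whether $S$ includes an edge of the second path. Both paths have value $0$, but sending a flow of $(\ln n)/n$ along the second gives a fractional value of $1-o(1)$. This leads to the following question. If an integral solution must keep the coefficient $1$ on $\ell$, can it have a coefficient on $g$ that is independent of $n$, and what is the best such coefficient for $w$ states?

\subsection{Our Results}

We show that the best coefficient is the $w$-th term of the sequence
\[
	\alpha_0=1\enspace,\qquad \alpha_w=1-e^{-\alpha_{w-1}}\enspace.
\]
Thus, $\alpha_1=1-1/e$, $\alpha_2\approx0.469$, $\alpha_3\approx0.374$ and $\alpha_w=(2+o(1))/w$. One may recognize $\alpha_w$ as the probability that a critical Poisson branching process survives for $w$ generations. If the graph has no parallel edges, then the best coefficient is $\alpha_{w-1}$. In particular, in the unconstrained problem one can replace $\ell$ by arbitrary interactions between consecutive elements and still get $1-1/e-\eps$. For $\ell=0$, our results show that the optimal approximation ratio is $\Theta(1/w)$. They also improve the logarithmic ratio of Ishihata et al.~\cite{IMR18} for monadic second-order constraints to a constant when the graph has bounded pathwidth.

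Our algorithm starts from a path $B$ maximizing $\ell$, and considers windows of consecutive layers. If every path can be diverted to $B$ cheaply within a window, then the window can be used to separate the decisions before it from those after it. Otherwise, every layer of the window has a vertex that no cheap detour from $B$ visits. In this case cheap detours avoid one vertex per layer, expensive detours avoid $B$, and so each kind lives in a graph of width $w-1$. We set the threshold between cheap and expensive according to the profit available in the window. This makes the diversions affordable, and also bounds the number of expensive detours that are worth taking. The graph then splits into independent blocks that can be solved recursively, and Feldman's time varying weights turn a coefficient of $\alpha$ for the blocks into a coefficient of $1-e^{-\alpha}$ for the entire graph.

\subsection{Additional Related Work}

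Maximizing a monotone submodular function over the paths of a directed graph is known as submodular orienteering. The recursive greedy algorithm of Chekuri and P\'al~\cite{CP05} gives a logarithmic approximation in quasi-polynomial time. Ishihata et al.~\cite{IMR18}, whose work is the closest to ours, adapted it to get an $O(\log n)$-approximation in polynomial time for dynamic programs with a constant number of states, including programs that run on a tree. For general graphs, polynomial time algorithms with ratios of $O(n^\eps)$~\cite{RZ26}, $2^{O(\sqrt{\log n\log\log n})}$~\cite{R26} and finally a logarithmic ratio~\cite{GST26} appeared recently. We are not aware of an earlier constant ratio for constant width. Some structure is necessary here, since a linear optimization oracle alone does not allow one to find good integral solutions~\cite{BZ19}. Further work on submodular and linear sums includes a fast algorithm for cardinality constraints~\cite{HFWK19} and a cutting plane approach~\cite{BNW25}.

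We use several known ideas besides the weights of~\cite{F21}. The passage from $\alpha$ to $1-e^{-\alpha}$ for a given partition into independent blocks is familiar from separable assignment problems~\cite{CCPV11}, and our repeated greedy passes over the blocks resemble the tabular greedy algorithm of~\cite{SGK09}. The blocks are chosen with the help of Baker's shifting technique~\cite{B94}. To avoid sampling, we follow Buchbinder and Feldman~\cite{BF24} and work with a union of constantly many independently selected sets. Our hard instances are modeled on the recursive instances for Group Steiner Tree~\cite{HKKSW07,HK03}, and they hide the optimal solution in the manner of~\cite{NW78,V13}.

\section{Preliminaries}\label{sec:preliminaries}

This section fixes our notation, defines the problem and states our results formally.

For a set function $f$, we write $f(T\mid S)\triangleq f(S\cup T)-f(S)$. If $f$ is monotone and submodular, then $f(T\mid S)$ is non-increasing in $S$. As a function of $T$, it is monotone, submodular and zero on $\varnothing$, and hence also subadditive. We need the following standard lemma (see~\cite{FMV11}).

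\begin{lemma}\label{lem:sampling}
Let $f$ be non-negative, monotone and submodular. If a random set $S'$ contains each element of a fixed set $S$ with probability at least $p\in[0,1]$, then $\bE[f(S')]\geq p\cdot f(S)$.
\end{lemma}
\begin{proof}
Write $S=\{u_1,u_2,\dotsc\}$, and take expectations in the inequality
\[
	f(S')\geq f(\varnothing)+\sum_{i\colon u_i\in S'}f(\{u_i\}\mid\{u_1,\dotsc,u_{i-1}\})\enspace.\qedhere
\]
\end{proof}

A \emph{trellis} is a directed multigraph whose vertices are partitioned into layers $V_0,\dotsc,V_n$, such that $|V_0|=|V_n|=1$ and every edge leads from some layer to the next. Its \emph{width} is $\max_i|V_i|$, and it is \emph{simple} if it has no parallel edges. A \emph{route} is a path from $V_0$ to $V_n$. We identify paths with their edge sets.

An instance of our problem is a trellis that has at least one route, together with a non-negative monotone submodular function $g$ and a linear function $\ell$ over its edge set $\cN$. The function $g$ is given by a value oracle, and $OPT$ denotes a route maximizing $g+\ell$. We say that an algorithm has \emph{coefficient} $\alpha$ if it outputs a route $P$ such that
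\[
	g(P)+\ell(P)\geq\alpha\cdot g(O)+\ell(O)\qquad\text{for every route $O$}\enspace.
\]

\begin{theorem}\label{thm:algorithm}
For all constants $w\geq1$ and $\eps>0$, there is a deterministic polynomial time algorithm with coefficient $\alpha_w-\eps$ for trellises of width at most $w$. For simple trellises the coefficient improves to $\alpha_{w-1}-\eps$.
\end{theorem}

\begin{theorem}\label{thm:hardness}
Fix $w\geq1$ and $\eps>0$. Consider a randomized algorithm whose output route $P$ always obeys $\bE[g(P)+\ell(P)]\geq(\alpha_w+\eps)\cdot g(OPT)+\ell(OPT)$ on one of the following classes of instances:
\begin{enumerate}
	\item[(a)] trellises of width at most $w$;
	\item[(b)] simple trellises of width at most $w+1$;
	\item[(c)] trellises of width at most $2w-1$, with $\ell=0$.
\end{enumerate}
Then the algorithm makes $2^{\Omega(|\cN|^{1/w})}$ value queries in the worst case.
\end{theorem}

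Parts (a) and (b) show that both coefficients of Theorem~\ref{thm:algorithm} are optimal. For $\ell=0$, the optimal ratio lies between $\alpha_w$ and $\alpha_{\lceil w/2\rceil}$, and we do not determine it exactly. The running time in Theorem~\ref{thm:algorithm} is $|\cN|^{\mathrm{poly}(w/\eps)}$, so unlike the algorithm of~\cite{F21}, ours is polynomial only for constant $\eps$.

In applications, the edges are labeled by subsets of some other ground set, and $g$ is evaluated on the union of the labels. This preserves monotonicity and submodularity, and gives the next corollary.

\begin{corollary}
Let $g$ be non-negative, monotone and submodular, and let $\eps>0$ be a constant.
\begin{enumerate}
	\item Suppose that the ground set is $\{1,\dotsc,n\}$, and let $h(S)=\sum_{i<n}h_i(\mathbf{1}_{i\in S},\mathbf{1}_{i+1\in S})$ for arbitrary functions $h_i\colon\{0,1\}^2\to\bR$. One can find in polynomial time a set $S$ such that $g(S)+h(S)\geq(1-1/e-\eps)\cdot g(O)+h(O)$ for every set $O$.
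	\item Suppose that the ground set is the vertex set of a graph of bounded pathwidth. Maximizing $g$ over the sets satisfying a fixed monadic second-order formula admits a constant approximation ratio in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, use the simple trellis of width $2$ whose $i$-th layer records whether $i\in S$. For the second, compute a path decomposition of bounded width~\cite{BK96}. The formula is decided by a finite automaton that reads this decomposition along with the membership bits of the vertices~\cite{C90}, and the accepting runs of this automaton form a trellis of constant width.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

We prove Theorem~\ref{thm:algorithm} by induction on the width. Most of this section is devoted to the following inductive step.

\begin{proposition}\label{prop:step}
Let $K\geq4$ be a constant integer. Assume that either $w=1$ and $\alpha=1$, or $w\geq2$ and $\ALG$ is a deterministic polynomial time algorithm with a rational coefficient $\alpha\in(0,1]$ for width at most $w-1$. Then there is such an algorithm for width at most $w$, with a rational coefficient $\alpha'\in(0,1]$ obeying $\alpha'\geq1-e^{-\alpha}-6/K$. The same holds if both algorithms are restricted to simple trellises.
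\end{proposition}

Throughout the proof we use the constants
\[
	L=2K^2\enspace,\quad
	\eta=\frac{1}{2K^2L^2}\enspace,\quad
	M=\frac{K}{\eta}\enspace,\quad
	q=L(2M+5)\enspace,\quad
	\beta=\Bigl(1-\frac1K\Bigr)\alpha\enspace.
\]
We first replace $\ell$ by non-negative costs. Discard the vertices that are on no route, and let $y(v)$ be the maximum of $\ell$ over the paths from $v$ to $V_n$. Give each edge $e$ from $u$ to $v$ the cost $c_e=y(u)-\ell_e-y(v)\geq0$. Since $c(P)+\ell(P)$ is the same for all routes $P$, it suffices to treat the objective $g-c$. Fix a route $B$ maximizing $\ell$, and denote its vertices by $b_0,\dotsc,b_n$. All the edges of $B$ have cost $0$.

\subsection{Solving a Window}

Let $D$ be a trellis obtained from the input by deleting some vertices that are not on $B$. In this subsection and the next, $V_h$ is the $h$-th layer of $D$, and $d(u,v)\in[0,\infty]$ is the minimum cost of a path from $u$ to $v$ in $D$. A \emph{window} is an interval $J=[i,j]$ of layers with $i<j$, and a \emph{$J$-path} is a path from $b_i$ to $b_j$. Define
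\[
	\kappa(J)\triangleq\min_{i\leq h\leq j}\ \max_{v\in V_h}\ \{d(b_i,v)+d(v,b_j)\}\enspace.
\]
Note that $\kappa(J)=0$ if one of the layers of $J$ has a single vertex.

Assume for now that $w\geq2$. Each of the following rules leaves at most $w-1$ vertices in a layer $V_h$ to which it is applied.
\begin{enumerate}
	\item[(R1)] Keep only one specified vertex.
	\item[(R2)] Delete $b_h$.
	\item[(R3)] For a specified window $J'=[i',j']$ containing $h$, keep only the vertices $v$ for which $d(b_{i'},v)+d(v,b_{j'})<\kappa(J')$.
\end{enumerate}
A \emph{pattern} for $J=[i,j]$ partitions the layers $i+1,\dotsc,j-1$ into at most $q$ intervals and applies one rule to each interval, where (R1) is allowed only for an interval of a single layer. The remaining vertices, along with $b_i$ and $b_j$, induce a trellis of width at most $w-1$, which is simple if $D$ is. A $J$-path is \emph{tame} if it is a route of this trellis for some pattern.

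Let $f$ be a monotone submodular function with $f(\varnothing)=0$. The procedure $\Solve(J,f)$ runs $\ALG$, with the functions $f$ and $-c$, on every pattern for $J$ whose trellis has a route. There are polynomially many patterns because $q$ is a constant. Among the resulting paths and the $J$-path contained in $B$, the procedure returns one maximizing $f-c$. We denote this maximum by $\pi(J,f)$.

When $w=1$, we will only need windows $[i,j]$ with $j-i\leq L$. In this case $\Solve$ uses exhaustive search, and we regard all $J$-paths as tame. In both cases we have the following.

\begin{observation}\label{obs:solve}
$\pi(J,f)\geq0$, and $\pi(J,f)\geq\alpha f(X)-c(X)$ for every tame $J$-path $X$.
\end{observation}

The next lemma gives a condition under which $\Solve$ competes with all paths, tame or not.

\begin{lemma}\label{lem:tame}
Let $i_0<i_1<\dotsb<i_s$, where $1\leq s\leq L$, and let $I=[i_0,i_s]$. Suppose that for every $p$ with $i_p-i_{p-1}\geq2$, the window $J=[i_{p-1},i_p-1]$ obeys $\kappa(J)>\eta\cdot\pi(J,f)$. Then $\pi(I,f)\geq\beta f(Q)-c(Q)$ for every $I$-path $Q$.
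\end{lemma}
\begin{proof}
We may assume that $Q$ maximizes $\beta f-c$ among the $I$-paths. Since $\beta\leq\alpha$, by Observation~\ref{obs:solve} it suffices to show that $Q$ is tame. Thus, we may also assume that $w\geq2$. A \emph{detour} is a subpath of $Q$ with at least two edges that meets $B$ exactly at its two endpoints.

Fix a window $J=[i_{p-1},i_p-1]$ as in the lemma, and note that $\kappa(J)>0$. Call a detour \emph{expensive} if it is contained in $J$ and costs at least $\kappa(J)$. We claim that there are fewer than $M$ expensive detours. Otherwise, choose $M$ of them. Let $X$ be the $J$-path that takes these detours and follows $B$ elsewhere, and let $Q'$ be obtained from $Q$ by replacing them with the corresponding parts of $B$. The path $X$ is tame: apply (R2) to the inner layers of the $M$ detours and (R3) with the window $J$ to the other layers, for a total of at most $2M+1$ intervals. Additionally, $Q\subseteq Q'\cup X$, $c(Q)=c(Q')+c(X)$ and $c(X)\geq M\kappa(J)$. Hence,
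\begin{align*}
	[\beta f(Q)-c(Q)]-[\beta f(Q')-c(Q')]
	&\leq\beta f(X)-c(X)
	=\Bigl(1-\frac1K\Bigr)[\alpha f(X)-c(X)]-\frac{c(X)}{K}\\
	&\leq\pi(J,f)-\frac{\kappa(J)}{\eta}<0\enspace,
\end{align*}
which contradicts the choice of $Q$.

Consider now a vertex of $Q$ in an inner layer of $J$. If it is on $B$, or on a detour that is contained in $J$ and is not expensive, then (R3) with the window $J$ keeps it, because the edges of $B$ are free. Otherwise, it is an inner vertex of an expensive detour or of one of the at most two detours crossing an end of $J$, and then (R2) keeps it. Therefore, the inner layers of $J$ can be partitioned into at most $2M+3$ intervals with rules that keep $Q$. Every inner layer of $I$ that is not handled in this way has the form $i_p-1$ or $i_p$, and we apply (R1) to it. The resulting pattern keeps $Q$ and has at most $L(2M+5)=q$ intervals.
\end{proof}

\subsection{A Single Sweep}

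In place of a fractional vector, our algorithm maintains a list $\cS$ of at most $K^2$ sets of edges, which we call \emph{groups}. Every group has an independent coin that selects it with probability $1/K$. Let $\RSet(\cS)$ be the union of the selected groups, and let $\Psi(\cS)\triangleq\bE[g(\RSet(\cS))]$. Expectations over the coins can be evaluated exactly with a constant number of queries.

Algorithm~\ref{alg:sweep} plays the role of one time step of continuous greedy, with a weight $\lambda\in(0,1]$ on $g$. It cuts the trellis from left to right into windows that we call \emph{cells}, and joins runs of at most $L$ cells into \emph{blocks}. There are $L$ ways to align the blocks, one for each \emph{shift} $r\in\{0,\dotsc,L-1\}$. The algorithm follows all of them simultaneously, so that the cells do not depend on the shift. For shift $r$ it keeps a list $\cS^r$, which consists of $\cS$ and $K$ new groups $A^r_1,\dotsc,A^r_K$, and it uses the function
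\[
	f^r(X)\triangleq\frac{\lambda}{K}\sum_{k=1}^K\bE[g(X\mid\RSet(\cS^r)\cup A^r_k)]\enspace.
\]
This function always refers to the current content of the groups. It is monotone, submodular and zero on $\varnothing$, and its values can only decrease as the groups grow.

\begin{algorithm}[ht]
\caption{\textsf{Sweep}$(D,\cS,\lambda)$}\label{alg:sweep}
\DontPrintSemicolon
For every shift $r$, let $Z^r$ and $A^r_1,\dotsc,A^r_K$ be empty. Let $p\gets0$ and $i_0\gets0$.\\
\While{$i_p<n$}{
	Update $p\gets p+1$.\\
	Let $i_p$ be the least $j>i_{p-1}$ such that $\kappa([i_{p-1},j])\leq\eta\cdot\max_r\pi([i_{p-1},j],f^r)$.\label{line:cell}\\
	Create the cell $J_p=[i_{p-1},i_p]$.\\
	\ForEach{shift $r$ such that $r\equiv p\pmod L$ or $i_p=n$}{
		Create a block $I$ of shift $r$ from the cells that are not yet in a block of this shift.\\
		Let $Y_I$ maximize $f^r-c$ among $\Solve(I,f^r)$ and the paths $\Solve(J,f^r)$ for the cells $J$ of $I$, each extended along $B$ to an $I$-path.\label{line:choose}\\
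		Add $Y_I$ to $Z^r$, and also to the group $A^r_k$ for which this increases $\Psi(\cS^r)$ the most.
	}
}
For every shift $r$, obtain $D^r$ from $D$ by deleting all the vertices except $b_h$ from each layer $h$ in which a block of shift $r$ ends.\\
\Return{$(D^r,\cS^r,Z^r)$ for every shift $r$}.
\end{algorithm}

Line~\ref{line:cell} is well defined since $\kappa([i,n])=0$ for every $i<n$. When $w=1$, it always chooses $i_p=i_{p-1}+1$, so $\Solve$ is indeed applied only to short windows. Observe also that $Z^r$ is a route of $D^r$. Let
\[
	\Theta\triangleq\sum_p\kappa(J_p)\qquad\text{and}\qquad\Delta^r\triangleq\Psi(\cS^r)-\Psi(\cS)\geq0\enspace.
\]
We first show that passing from $D$ to $D^r$ does little harm to any route.

\begin{lemma}\label{lem:divert}
Given a route $Q$ of $D$, one can compute for every shift $r$ a route $Q^r$ of $D^r$, called the \emph{diversion} of $Q$, such that $c(Q^r)\leq c(Q)+\Theta$. Moreover, each edge of $Q$ belongs to $Q^r$ for all but at most two shifts $r$.
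\end{lemma}
\begin{proof}
Consider an index $p\geq1$ with $p\equiv r\pmod L$ and $i_p<n$. Since $Q$ visits every layer, the definition of $\kappa$ implies that $Q$ has a vertex $v$ in $J_p$ with $d(v,b_{i_p})\leq\kappa(J_p)$, and a vertex $v'$ in $J_{p+1}$ with $d(b_{i_p},v')\leq\kappa(J_{p+1})$. Replace the part of $Q$ between $v$ and $v'$ by a cheapest path through $b_{i_p}$. Different such indices $p$ involve different cells, so all the replacements can be made together, and they add at most $\Theta$ to the cost. An edge in the cell $J_{p'}$ can be removed only when $r\equiv p'$ or $r\equiv p'-1\pmod L$.
\end{proof}

The following lemma shows that the progress made by a sweep pays for the diversions, and also gives a lower bound on this progress.

\begin{lemma}\label{lem:sweep}
$\Theta\leq\frac{1}{2K}\cdot\frac1L\sum_r\Delta^r$. Additionally, for every shift $r$ and route $Q$ of $D^r$,
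\[
	\lambda(K+2)\Delta^r+\lambda\beta\cdot\Psi(\cS)-c(Z^r)\geq\lambda\beta\cdot g(Q)-c(Q)\enspace.
\]
\end{lemma}
\begin{proof}
Fix a shift $r$. Below, $I$ ranges over the blocks of this shift. The function $f^r$ changes only when a path $Y_I$ is added to a group. Hence, it is the same while the cells of $I$ are created and while $Y_I$ is chosen, and we denote this function by $f_I$. Adding $Y_I$ to $A^r_k$ increases $\Psi(\cS^r)$ by $\frac1K\bE[g(Y_I\mid\RSet(\cS^r)\cup A^r_k)]$. The average of this quantity over $k$ is $f_I(Y_I)/(\lambda K)$, and the algorithm picks the best $k$. Thus,
\begin{equation}\label{eq:gain}
	\sum_If_I(Y_I)\leq\lambda K\Delta^r\enspace.
\end{equation}
By Line~\ref{line:choose}, each one of the at most $L$ cells $J$ of $I$ obeys $\pi(J,f_I)\leq f_I(Y_I)-c(Y_I)\leq f_I(Y_I)$. Bounding the maximum in Line~\ref{line:cell} by a sum over the shifts, and using~\eqref{eq:gain} for each shift, we get $\Theta\leq\eta LK\sum_r\Delta^r$. This is the first part of the lemma.

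By the minimality in Line~\ref{line:cell}, every block $I$ obeys the condition of Lemma~\ref{lem:tame} with the function $f_I$. Moreover, the part $Q_I$ of $Q$ within $I$ is an $I$-path. Let $f$ be the final version of $f^r$. Since $f_I\geq f$ and $f$ is subadditive,
\begin{equation}\label{eq:blocks}
	\lambda K\Delta^r-c(Z^r)
	\geq\sum_I[f_I(Y_I)-c(Y_I)]
	\geq\sum_I[\beta f_I(Q_I)-c(Q_I)]
	\geq\beta f(Q)-c(Q)\enspace.
\end{equation}
It remains to bound $f(Q)$. Consider the final groups, let $R=\RSet(\cS^r)$, and let $R_k\subseteq R$ be the union of the selected groups among those of $\cS$ and $A^r_1,\dotsc,A^r_{k-1}$. Introducing the new groups one at a time gives
\[
	\Delta^r=\frac1K\sum_k\bE[g(A^r_k\mid R_k)]\geq\frac1K\sum_k\bE[g(A^r_k\mid R)]\enspace.
\]
Therefore, by monotonicity,
\[
	\frac{f(Q)}{\lambda}
	\geq g(Q)-\frac1K\sum_k\bE[g(R\cup A^r_k)]
	\geq g(Q)-\Psi(\cS^r)-\Delta^r
	=g(Q)-\Psi(\cS)-2\Delta^r\enspace.
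\]
Substituting this into~\eqref{eq:blocks} and using $\beta\leq1$ completes the proof.
\end{proof}

\subsection{Combining the Sweeps}

Algorithm~\ref{alg:main} makes $K$ sweeps. Their weights are a discrete analog of the weights of~\cite{F21}, with the rate of growth scaled by $\beta$:
\[
	\lambda_t\triangleq\frac{K-2}{K+2}\cdot\rho^{K-t}\quad\text{for $0\leq t\leq K$}\enspace,\qquad\text{where}\quad\rho\triangleq1-\frac{\beta}{K+2}\enspace.
\]
We describe the algorithm with random shifts. It has only $L^K$ possible executions, so we can eventually try all of them.

\begin{algorithm}[ht]
\caption{\textsf{Distorted Sweeps}}\label{alg:main}
\DontPrintSemicolon
Let $D_0$ be the input trellis, and let $\cS_0$ be the empty list.\\
\For{$t=1$ \KwTo $K$}{
	Run \textsf{Sweep}$(D_{t-1},\cS_{t-1},\lambda_t)$, and let $(D_t,\cS_t,Z_t)$ be its output for a uniformly random shift $r_t$.
}
For every $t$, obtain $\tilde Z_t$ from $Z_t$ by applying the diversions of sweeps $t+1,\dotsc,K$ in turn.\\
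Obtain $\tilde\cS$ from $\cS_K$ by intersecting each group created in sweep $t$ with $\tilde Z_t$, for every $t$.\\
\Return{the route $P$ given by Lemma~\ref{lem:rounding}}.
\end{algorithm}

The last step of the algorithm is a lossless rounding.

\begin{lemma}\label{lem:rounding}
For every choice of the shifts, one can compute in polynomial time a route $P$ such that $g(P)-c(P)\geq\Psi(\tilde\cS)-\frac1K\sum_tc(\tilde Z_t)$.
\end{lemma}
\begin{proof}
Cut $[0,n]$ into \emph{segments} at every layer in which, for some $t$, a block of shift $r_t$ of sweep $t$ ends. All the routes $\tilde Z_t$ belong to $D_K$, so they visit $B$ at the ends of every segment. Hence, following one of them in each segment yields a route. We make these choices from left to right. Let $P$ be the path chosen so far, let $U$ be the set of edges in the remaining segments, and consider the quantity
\[
	\bE[g(P\cup(\RSet(\tilde\cS)\cap U))]-c(P)-\frac1K\sum_tc(\tilde Z_t\cap U)\enspace.
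\]
It starts as the right hand side of the lemma and ends as the left hand side. Since we can evaluate it, it suffices to show that in every step one of the $K$ choices does not decrease it.

Let $W$ be the edge set of the next segment, let $X_t=\tilde Z_t\cap W$, and let $T=P\cup(\RSet(\tilde\cS)\cap(U\setminus W))$. The segment lies within a single block of sweep $t$. Let $\xi_t\in\{0,1\}$ be the coin of the group that received the path of this block. No other group of sweep $t$ meets $W$, and thus,
\[
	g(P\cup(\RSet(\tilde\cS)\cap U))\leq g(T)+\sum_t\xi_t\cdot g(X_t\mid T)\enspace.
\]
When the other coins are fixed, raising $\xi_t$ can only enlarge $T$. Hence, $\bE[\xi_t\cdot g(X_t\mid T)]\leq\frac1K\bE[g(X_t\mid T)]$, and the expectation of the above right hand side is at most $\frac1K\sum_t\bE[g(T\cup X_t)]$. Consequently, appending $X_t$ to $P$ does not decrease the first term of our quantity on average over $t$. The sum of its two cost terms is unchanged on average.
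\end{proof}

Let $\Psi_t\triangleq\Psi(\cS_t)$, and let $\Theta^*$ be the sum of the values $\Theta$ of all the sweeps. Fix a route $O$ of $D_0$, and let $O_t$ be the route of $D_t$ obtained from $O$ by applying the diversions of sweeps $1,\dotsc,t$. The next lemma bounds the losses caused by the diversions. Its expectations are over the shifts.

\begin{lemma}\label{lem:losses}
$\bE[\Theta^*]\leq\frac{1}{2K}\bE[\Psi_K]$ and $\bE[\Psi(\tilde\cS)]\geq(1-\frac1K)\bE[\Psi_K]$. Additionally, $\bE[g(O_t)]\geq(1-\frac1K)g(O)$ for every $t$.
\end{lemma}
\begin{proof}
The input of sweep $t$ is determined by $r_1,\dotsc,r_{t-1}$. Conditioned on these shifts, Lemma~\ref{lem:sweep} bounds the value $\Theta$ of this sweep by $\frac1{2K}\bE[\Psi_t-\Psi_{t-1}]$. Summing over $t$ and using $\Psi_0=g(\varnothing)\geq0$ gives the first inequality.

Under the same conditioning, Lemma~\ref{lem:divert} shows that the diversion of sweep $t$ removes any given edge of a given route with probability at most $2/L$. Hence, each edge of $O$ belongs to $O_t$ with probability at least $1-2K/L=1-1/K$, and the third inequality follows from Lemma~\ref{lem:sampling}.

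For the second inequality, fix the outcomes of the $K^2$ coins. Let $R_t\subseteq Z_t$ be the union of the selected groups of $\cS_K$ that were created in sweep $t$, and let $R_{<t}=R_1\cup\dotsb\cup R_{t-1}$. By submodularity,
\[
	g(\RSet(\tilde\cS))\geq g(\varnothing)+\sum_tg(R_t\cap\tilde Z_t\mid R_{<t})\enspace.
\]
Conditioned on $r_1,\dotsc,r_t$, the sets $R_t$ and $R_{<t}$ are fixed, and each edge of $R_t$ belongs to $\tilde Z_t$ with probability at least $1-1/K$. By Lemma~\ref{lem:sampling}, the conditional expectation of the $t$-th term is at least $(1-1/K)\cdot g(R_t\mid R_{<t})$. The inequality follows since $g(\varnothing)+\sum_tg(R_t\mid R_{<t})=g(\RSet(\cS_K))$.
\end{proof}

We can now complete the inductive step.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Consider the potential $\Phi_t\triangleq(K+2)\lambda_t\Psi_t-\sum_{t'\leq t}c(Z_{t'})$. Since $\lambda_{t-1}=\rho\lambda_t$, Lemma~\ref{lem:sweep} with $Q=O_t$ gives
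\[
	\Phi_t-\Phi_{t-1}
	=\lambda_t(K+2)(\Psi_t-\Psi_{t-1})+\lambda_t\beta\Psi_{t-1}-c(Z_t)
	\geq\lambda_t\beta\cdot g(O_t)-c(O)-\Theta^*\enspace,
\]
where we also used the bound $c(O_t)\leq c(O)+\Theta^*$ that follows from Lemma~\ref{lem:divert}. Note that $\Phi_0\geq0$, $(K+2)\lambda_K=K-2$ and $\beta\sum_{t=1}^K\lambda_t=(K-2)(1-\rho^K)$. Let $\alpha'=(1-3/K)(1-\rho^K)$, which is a rational number in $(0,1]$. Summing over $t$, dividing by $K$ and using the bound of Lemma~\ref{lem:losses} on $\bE[g(O_t)]$, we get
\[
	\Bigl(1-\frac2K\Bigr)\bE[\Psi_K]-\frac1K\sum_t\bE[c(Z_t)]\geq\alpha'g(O)-c(O)-\bE[\Theta^*]\enspace.
\]
Since $c(\tilde Z_t)\leq c(Z_t)+\Theta^*$, Lemmata~\ref{lem:rounding} and~\ref{lem:losses} now imply
\begin{align*}
	\bE[g(P)-c(P)]
	&\geq\Bigl(1-\frac1K\Bigr)\bE[\Psi_K]-\frac1K\sum_t\bE[c(Z_t)]-\bE[\Theta^*]\\
	&\geq\alpha'g(O)-c(O)+\frac1K\bE[\Psi_K]-2\bE[\Theta^*]
	\geq\alpha'g(O)-c(O)\enspace.
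\end{align*}
The best output among the $L^K$ executions of Algorithm~\ref{alg:main} therefore obeys this bound for every route $O$. Finding it requires polynomially many calls to $\ALG$, and each query made by $\ALG$ is answered using a constant number of queries to $g$.

Finally, $\rho^K\leq e^{-x}$ for $x=\frac{\beta K}{K+2}=\alpha\cdot\frac{K-1}{K+2}\geq\alpha-\frac3K$. The function $1-e^{-x}$ is increasing and $1$-Lipschitz on $[0,\infty)$, and hence $\alpha'\geq1-\rho^K-3/K\geq1-e^{-\alpha}-6/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $K=\max\{4,\lceil6w/\eps\rceil\}$, and apply Proposition~\ref{prop:step} to the widths $1,\dotsc,w$ in turn. By the Lipschitz property used above, the coefficient obtained for width $j$ is at least $\alpha_j-6j/K$. A simple trellis of width $1$ has only one route, so for simple trellises we can start the induction at width $1$ with the coefficient $\alpha_0=1$.
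\end{proof}

\section{Hardness}\label{sec:hardness}

In this section we prove Theorem~\ref{thm:hardness}. We describe an instance whose solutions are subtrees of a tree of height $w$, and then encode these subtrees as routes.

We may assume that $\alpha_w+\eps\leq1$. Let $\delta=\eps/(2w)$ and $N=\lceil2\delta^{-1}\ln(1/\delta)\rceil$, and let $m$ be a large integer. Consider a complete tree of height $w$, in which the leaves have height $0$ and the children of each inner node form $m$ \emph{families} of $N$ nodes each. By a \emph{subtree} we mean a connected set of nodes that contains the root. In every family, one node is chosen to be \emph{special}, uniformly and independently. Let $O$ be the subtree of the nodes that are reachable from the root through special children.

Define $\psi\colon[0,1]\to(0,1]$ by $\psi(x)=e^{-x}$ for $x\leq\delta$ and $\psi(x)=e^{-\delta}(1+\delta-x)$ for $x\geq\delta$. This function is decreasing and convex, and it obeys $\psi(x)\leq\min\{e^{-x},1+\delta-x\}$. We associate with every node $v$ two functions $g_v$ and $\bar g_v$ on sets $S$ of leaves. If $v$ is a leaf, then both indicate whether $v\in S$. For an inner node $v$, let
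\[
	x_v(S)=\frac1m\sum_{u\text{ special}}g_u(S)\enspace,\qquad
	y_v(S)=\frac1m\sum_{u\text{ not special}}g_u(S)\enspace,\qquad
	\sigma_v(S)=\frac1m\sum_u\bar g_u(S)\enspace,
\]
where $u$ ranges over the children of $v$, and define
\[
	g_v(S)=\min\{1-\delta,\ 1-\psi(x_v(S))\cdot e^{-y_v(S)}\}\enspace,\qquad
	\bar g_v(S)=\min\{1-\delta,\ 1-e^{-\sigma_v(S)}\}\enspace.
\]
All the functions $g_v$ and $\bar g_v$ take values in $[0,1]$. We denote those of the root by $g$ and $\bar g$, and evaluate them on a subtree by taking its nodes of height $0$. Note that $\bar g$ does not depend on the choice of the special nodes.

\begin{lemma}\label{lem:submodular}
The function $g$ is monotone and submodular, and $g(O)\geq1-\eps/2$.
\end{lemma}
\begin{proof}
We show by induction on the height that every $g_v$ is monotone and submodular. This is clear for leaves. For an inner node $v$, the functions $x_v$ and $y_v$ are monotone and submodular by induction. Since $\psi$ and $e^{-y}$ are convex and decreasing, $F=\psi(x_v)$ and $H=e^{-y_v}$ are non-increasing and supermodular. For a leaf $u\notin S$ and $S'=S\cup\{u\}$, the marginal contribution of $u$ to $1-FH$ is
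\[
	[F(S)-F(S')]\cdot H(S)+F(S')\cdot[H(S)-H(S')]\enspace.
\]
All four factors are non-negative and non-increasing in $S$. Thus, $1-FH$ is monotone and submodular, and truncating it at $1-\delta$ preserves both properties.

Since $1-\psi(x)\geq x-\delta$, another induction shows that $g_v(O)\geq1-j\delta$ for every node $v\in O$ of height $j$.
\end{proof}

Next, we show that a query is very unlikely to distinguish $g$ from $\bar g$.

\begin{lemma}\label{lem:hidden}
For every fixed set $S$ of leaves, $\Pr[g(S)\neq\bar g(S)]\leq(mN)^w\cdot e^{-m\delta^2/2}$.
\end{lemma}
\begin{proof}
For an inner node $v$, let $\bar x_v$ be the average of $\bar g_u(S)$ over its $m$ special children $u$. This is an average of $m$ independent variables in $[0,1]$, and its expectation is $\sigma_v(S)/N$. Call $v$ \emph{bad} if $\sigma_v(S)\leq\ln(1/\delta)$ and $\bar x_v>\delta$. The first condition is deterministic and implies $\bE[\bar x_v]\leq\delta/2$. Hence, by Hoeffding's inequality, $v$ is bad with probability at most $e^{-m\delta^2/2}$. There are at most $(mN)^w$ inner nodes.

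Suppose that no node is bad. We show by induction that $g_v(S)=\bar g_v(S)$ for every node $v$. If this holds for the children of $v$, then $x_v(S)=\bar x_v$ and $x_v(S)+y_v(S)=\sigma_v(S)$. When $\sigma_v(S)\leq\ln(1/\delta)$, we have $\psi(x_v(S))=e^{-x_v(S)}$, and the two values agree. Otherwise, both values equal $1-\delta$ because $\psi(x)\leq e^{-x}$.
\end{proof}

We now choose costs under which no subtree is profitable with respect to $\bar g$. Let $\gamma_0=1$, and for $j\geq1$ let $\gamma_j=\alpha_j-(1-\alpha_j)\alpha_{j-1}$. The tangent to the concave function $1-e^{-\sigma}$ at the point $\alpha_{j-1}$ gives
\begin{equation}\label{eq:tangent}
	1-e^{-\sigma}\leq\gamma_j+(1-\alpha_j)\sigma\qquad\text{for every $\sigma\geq0$}\enspace,
\end{equation}
and in particular $\gamma_j\geq0$. Give every node of height $j$ the cost $\gamma_j\prod_{i=j+1}^w\frac{1-\alpha_i}{m}$, and let $c(T)$ be the total cost of the nodes of a subtree $T$.

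\begin{lemma}\label{lem:costs}
Every subtree $T$ obeys $\bar g(T)\leq c(T)$. If every node of $T$ of positive height has exactly $m$ children in $T$, as is the case for $T=O$, then $c(T)=\alpha_w$.
\end{lemma}
\begin{proof}
For a node $v\in T$ of height $j$, let $C_v=\gamma_j+\frac{1-\alpha_j}{m}\sum_uC_u$, where the sum is over the children of $v$ in $T$. At the root this value is $c(T)$. We have $\bar g_u(T)=0$ for every $u\notin T$, and so Inequality~\eqref{eq:tangent} implies by induction that $\bar g_v(T)\leq C_v$ for every $v\in T$. Under the condition of the second part, $C_v=1=\alpha_0$ at height $0$, and by induction $C_v=\gamma_j+(1-\alpha_j)\alpha_{j-1}=\alpha_j$ at height $j$.
\end{proof}

It remains to encode subtrees as routes.

\begin{lemma}\label{lem:encoding}
There are a trellis of width at most $w$ and a simple trellis of width at most $w+1$ whose routes correspond to the subtrees. There is also a trellis of width at most $2w-1$ whose routes correspond to the subtrees in which every node of positive height has exactly one child from each of its families. Each of these trellises has $O(w(mN)^w)$ edges. In each of them, $c$ is a linear function of the route, and every leaf has a designated edge that is used exactly when the leaf is in the subtree.
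\end{lemma}
\begin{proof}
We construct a trellis $D_v$ for every node $v$, and use the one of the root. For a leaf, $D_v$ is its designated edge. For an inner node $v$, add to the trellis $D_u$ of each child $u$ a new path of the same length from its source to its sink, which represents skipping $u$. Then concatenate the results. The width is $1$ at height $1$, and it grows by $1$ with every further level. If we instead let the trellis of a leaf be a path of two edges, one of which is designated, then the result is simple and its width is larger by $1$.

For the third trellis, $D_v$ is a concatenation of one gadget per family of $v$. If $v$ has height $1$, then the gadget consists of the $N$ designated edges in parallel, and has width $1$. Otherwise, let the family be $u_1,\dotsc,u_N$, and let $\tau$ be the common length of the trellises $D_{u_i}$. The gadget has layers $0,\dotsc,N\tau$. It includes one path through the layers $0,\dotsc,(N-1)\tau$ and a disjoint path through the layers $\tau,\dotsc,N\tau$. The trellis $D_{u_i}$ leads from layer $(i-1)\tau$ of the first path to layer $i\tau$ of the second. A route of the gadget goes through exactly one $D_{u_i}$, and the width grows by at most $2$ per level.

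In all three cases, we add the cost of each node $v$ to every edge of $D_v$ that leaves its source.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
We view $g$ and $\bar g$ as functions on the edges of the appropriate trellis of Lemma~\ref{lem:encoding}, depending only on the designated edges. We set $\ell=-c$ in parts (a) and (b), and $\ell=0$ in part (c). The trellis and $\ell$ do not depend on the special nodes.

Consider an algorithm that makes at most $s$ queries, and fix its random bits. When its queries are answered according to $\bar g$, the queries and the output (if one is produced within $s$ queries) are fixed sets. By Lemma~\ref{lem:hidden}, the functions $g$ and $\bar g$ agree on all these sets, except with probability at most
\[
	\zeta=(s+1)(mN)^we^{-m\delta^2/2}\enspace.
\]
When they agree, the algorithm behaves in the same way given $g$, and its output $P$ obeys $g(P)=\bar g(P)\leq c(P)$. Since always $g\leq1$ and $c\geq0$, we get $\bE[g(P)-c(P)]\leq\zeta$, where the expectation is over both the special nodes and the random bits. Fix a choice of the special nodes for which this inequality holds.

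In parts (a) and (b), Lemmata~\ref{lem:submodular} and~\ref{lem:costs} and the bound $g(OPT)\leq1$ give
\[
	(\alpha_w+\eps)\cdot g(OPT)-c(OPT)
	\geq[g(O)-c(O)]-(1-\alpha_w-\eps)
	\geq\eps/2\enspace,
\]
so the guarantee of the algorithm implies $\zeta\geq\eps/2$. In part (c), every route has $c(P)=\alpha_w$, and thus $\bE[g(P)]\leq\alpha_w+\zeta$. On the other hand, $(\alpha_w+\eps)\cdot g(OPT)\geq(\alpha_w+\eps)(1-\eps/2)\geq\alpha_w+\eps/2$, so again $\zeta\geq\eps/2$. As $w$, $\delta$ and $N$ are constants, this means that $s=2^{\Omega(m)}=2^{\Omega(|\cN|^{1/w})}$.
\end{proof}

\end{document}
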